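# A logarithmic threshold in the degrees of freedom for posterior computation in the Bayesian robit model

Claude

*Autonomous unpublished manuscript*

**Abstract:** The robit model protects binary regression against outliers by using a Student's $t$ link with $\nu$ degrees of freedom. We study how the cost of sampling its posterior depends on $\nu$ and the sample size $n$. The prior is normal, and cost is measured in the worst case over designs and on average over data generated by the Bayesian model. For every design, $\exp(20n2^{-\nu/4})$ data augmentation (DA) iterations suffice when the observations are introduced one at a time. This holds up to a factor polynomial in $n$, the dimension, $\nu+1/\nu$, the prior scale and the inverse accuracy. Conversely, if $n\ge e^{C(1+\nu)}$, there are sparse designs on which the DA chain needs $\exp(ne^{-C(1+\nu)})$ iterations to mix to accuracy $n^{-3}$. Under an exponential hardness hypothesis for noisy XOR equations, a lower bound of the same form holds for every algorithm, at constant accuracy. In these examples the posterior mean recovers a block of coefficients almost perfectly, while no faster algorithm does appreciably better than the prior mean. Thus the boundary between polynomial and superpolynomial cost lies at $\nu$ of order $\log n$, unconditionally for the DA chain and conditionally for all algorithms.

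**AMS 2000 subject classifications:** Primary 60J22; secondary 62F15, 68Q17.

**Keywords and phrases:** Convergence complexity, data augmentation algorithm, noisy XOR, robit regression, sandwich algorithm, statistical-computational gap.

**Contents.** 1. Introduction. 2. An upper bound for the DA and sandwich algorithms. 3. A family of hard examples. 4. A lower bound for all algorithms. 5. Discussion. Appendices A–E. References.

## 1. Introduction

Let $F=F_\nu$ be the distribution function of Student's $t$ with $\nu>0$ degrees of freedom. In the robit model [1, 14], the responses $y_1,\dots,y_n\in\{0,1\}$ are independent given $\beta\in\mathbb R^p$, with success probabilities $F(x_i^T\beta)$. Write $X$ for the matrix with rows $x_i^T$. Under the prior $N_p(\beta_a,\Sigma_a^{-1})$, the posterior density is

$$\pi(\beta|y)\propto \phi_p(\beta;\beta_a,\Sigma_a^{-1})\prod_{i=1}^nF\big((2y_i-1)x_i^T\beta\big).\tag{1.1}$$

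Small values of $\nu$ let the model discount discordant observations, and large values bring it close to probit regression.

Roy [21] studied a DA algorithm and a sandwich algorithm for (1.1), with the aim of making them as dependable as independent sampling. He proved geometric ergodicity under conditions that include $\Sigma_a=cX^TX$ with $c>n$. Mukherjee, Khare and Chakraborty [17] later showed that the DA operator is trace class for every design and normal prior when $\nu>2$. Neither result says how the required run length grows with $n$.

For the probit and logit links, polynomial bounds are now known [3, 13, 19]. For example, Ascolani and Zanella [3] bound the probit mixing time, up to a logarithmic factor, by $2+\kappa$, where

$$\kappa=\lambda_{\max}(X\Sigma_a^{-1}X^T).$$

The bounds of [3, 13] rest on log-concavity, which $F_\nu$ lacks for every finite $\nu$.

This raises the question of how large $\nu$ must be for robit regression to share the tractability of probit regression. We consider the setting most favourable to the model, in which it is correct: $\beta$ is drawn from the prior, and $y$ is drawn from the robit likelihood. Expectations over data always refer to this law. Our results are as follows.

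* For every design and normal prior, the DA algorithm yields an approximate posterior sample in $\exp(20n2^{-\nu/4})$ iterations, times a polynomial in $n$, $p$, $\kappa$, $\nu+1/\nu$ and the inverse accuracy. So does the sandwich algorithm when $\beta_a=0$ (Theorem 1).
* If $n\ge e^{C(1+\nu)}$, the DA chain needs $\exp(ne^{-C(1+\nu)})$ iterations on some designs to reach accuracy $n^{-3}$ (Theorem 2).
* Under Hypothesis X of Section 4, every algorithm obeys a lower bound of this form. This holds even for estimating a block of coefficients slightly better than the prior mean does (Theorem 3).

Hence $\nu\ge4\log_2n$ gives polynomial cost, whereas $\nu\le c\log n$, for a small constant $c$, can force cost $\exp(\sqrt n)$.

The closest earlier lower bounds concern other models. Bandeira et al. [4] construct nonlinear regression posteriors with Gaussian priors on which local Markov chains fail from cold starts. Daniely [6] and Diakonikolas et al. [8] give reductions showing that halfspaces are hard to learn when the label noise is chosen adversarially. Diakonikolas et al. [7] prove statistical query and low-degree lower bounds for strongly biased halfspaces with random label noise. We take from [7] the idea that a rare class hidden in label noise carries little low-degree information. In our setting the noise must come from the $t$ link itself, uniformly in $\nu$, and the coefficients must be Gaussian.

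Section 2 gives the upper bound. Section 3 describes the hard examples and the lower bound for the DA chain. Section 4 treats arbitrary algorithms, and Section 5 discusses the limits of the results. The proofs are in the Appendices.

## 2. An upper bound for the DA and sandwich algorithms

### 2.1. The algorithms

An iteration of the DA algorithm moves from $\beta$ to $\beta'$ in two steps.

1. Independently for each $i$, draw $z_i$ from the $t_\nu$ law centred at $x_i^T\beta$, restricted to $(0,\infty)$ if $y_i=1$ and to $(-\infty,0]$ otherwise. Then draw $\lambda_i$ from the gamma law with shape $(\nu+1)/2$ and rate $\{\nu+(z_i-x_i^T\beta)^2\}/2$.
2. With $\Lambda=\mathrm{diag}(\lambda_i)$ and $V=(X^T\Lambda X+\Sigma_a)^{-1}$, draw $\beta'\sim N_p(V(X^T\Lambda z+\Sigma_a\beta_a),V)$.

When $\beta_a=0$, the sandwich algorithm of [21] rescales $z$ at random between these steps. The extra step acts as an orthogonal projection [10]. Consequently the Markov operator $K$ of either algorithm is self-adjoint and positive semidefinite on $L^2(\pi)$, where $\pi=\pi(\cdot|y)$.

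We measure convergence by

$$\alpha_m=\alpha_m(y)=\sup_{0\le f\le1}\|K^mf-E_\pi f\|_{L^2(\pi)},$$

which is nonincreasing in $m$. If the initial law has density at most $M$ with respect to $\pi$, its total variation distance from $\pi$ after $m$ iterations is at most $M\alpha_m/2$.

To avoid assuming such a start, we add the observations one at a time. This is a form of data tempering [5]; see [11] for annealing under weak mixing conditions. Let $\pi_i$ be the posterior given $y_1,\dots,y_i$. The *sequential sampler* with parameters $J$ and $m$ draws $\beta$ from the prior $\pi_0$. At stage $i=1,\dots,n$, it repeats the following at most $J$ times.

1. With probability $F((2y_i-1)x_i^T\beta)$, end the stage.
2. Otherwise, update $\beta$ by $m$ iterations of the chain for $\pi_{i-1}$.

The chain for $\pi_0$ consists of independent prior draws.

### 2.2. The convergence bound

Put $I_\nu=(\nu+1)(\nu+3)/(4\nu)$ and

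$$T(\varepsilon)=C_0\,p\,(1+I_\nu\kappa)\,\varepsilon^{-20}\exp\big(20n2^{-\nu/4}\big),$$

where $C_0$ is a sufficiently large absolute constant.

**Theorem 1.** *Let $\nu>0$ and $0<\varepsilon<1$, and let the design and normal prior be arbitrary. Consider the DA algorithm or, if $\beta_a=0$, the sandwich algorithm. For data generated by the model, the following hold.*

*(a) If $m\ge T(\varepsilon)$, then $E\alpha_m\le\varepsilon$.*

*(b) If $J=\lceil2n/\varepsilon\rceil$ and $m\ge T(\varepsilon/(2nJ^2))$, the output law $\hat\pi_y$ of the sequential sampler satisfies $E\|\hat\pi_y-\pi(\cdot|y)\|_{\rm TV}\le\varepsilon$. The sampler uses at most $nJm$ iterations.*

The $t$ density is log-concave on $[-\sqrt\nu,\sqrt\nu]$, and a latent error leaves this interval with probability at most $2^{-\nu/2}$. The proof, in Appendix B, charges the failure of log-concavity along a segment to the badly fitted observations at its two endpoints.

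## 3. A family of hard examples

Suppose that each observation has its own random effect with a very negative mean. A success can then arise from a large $t$ error or from a large random effect. The first mechanism is almost insensitive to the covariates, while the second is exponentially sensitive to them. A similar competition is familiar in large deviations of heavy-tailed sums [18]. The next lemma describes it uniformly in $\nu$.

**Lemma 1.** *For $h,\zeta\in(0,1)$ there is $A=A(h,\zeta)\ge1$ with the following property. For every $\nu>0$, put $a=\sqrt{A(1+\nu)}$. Then there are $\tau,\eta>0$ such that*

$$H(v)=E\,F\big(\tau(\xi+v/a)\big),\qquad \xi\sim N(-a,1),$$

*satisfies*

$$\big|H(v)/\eta-1-he^v\big|\le\zeta e^{3|v|}\quad\text{for all }v\in\mathbb R.\tag{3.1}$$

*Moreover, $e^{-a^2}\le\eta\le\zeta a^{-4}$, $F(-\tau a)\le3\eta$ and $\tau\le2e^{a^2/\nu}$.*

Fix a large integer $k$. Apply Lemma 1 with $h=e^{-6k}$ and $\zeta=e^{-k^2}$, and put

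$$b=h^2e^{2k},\qquad N=\lfloor n\eta b/k\rfloor.$$

Let $\omega_1,\dots,\omega_n\in\mathbb R^N$ be independent copies of $\omega=\sum_{j=1}^k\sigma_je_{i_j}$. Here $e_1,\dots,e_N$ are the coordinate vectors, and the indices $i_j\in\{1,\dots,N\}$ and signs $\sigma_j$ are independent and uniform. *Example $k$* is the robit model with $\beta=(\theta,\xi)\in\mathbb R^{N+n}$ and

$$x_i^T\beta=\tau\big(\xi_i+\omega_i^T\theta/a\big),\qquad \theta\sim N_N(0,I),\quad \xi\sim N_n(-a\mathbf 1,I),\tag{3.2}$$

with $\theta$ and $\xi$ independent. Thus $P(y_i=1|X,\theta)=H(\omega_i^T\theta)$.

Each row of $X$ has at most $k+1$ nonzero entries, and $p\le2n$. For $\nu\ge1$, the entries are bounded by a constant depending only on $k$, so $\kappa\le n^2$ for large $n$. Expectations in this example include the random design.

**Theorem 2.** *There are absolute constants $k$ and $C$ such that the following holds for all $\nu>0$ and $n\ge e^{C(1+\nu)}$. Some realization of the design in Example $k$, with its rows after a certain index replaced by zeros, gives a DA chain with*

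$$E\alpha_m\ge n^{-3}\qquad\text{for all }m\le\exp\big(ne^{-C(1+\nu)}\big).$$

Let $t(n,\nu)$ be the least $m$ such that the DA chain has $E\alpha_m<n^{-3}$ for all designs and normal priors with $n$ observations, $p\le2n$ and $\kappa\le n^2$. Theorems 1 and 2 give the following.

**Corollary 1.** *There is an absolute constant $C$ such that, for $n\ge2$ and $1\le\nu\le n$,*

$$\log t(n,\nu)\le20n2^{-\nu/4}+C\log n.$$

*If also $n\ge e^{C(1+\nu)}$, then $\log t(n,\nu)\ge ne^{-C(1+\nu)}$.*

## 4. A lower bound for all algorithms

A better sandwich step, or a different sampler, might conceivably avoid Theorem 2. We show that this would give an unexpectedly fast algorithm for noisy XOR equations, a problem also known as sparse learning parity with noise [2].

An *$r$-XOR equation* on $M$ variables consists of $r$ independent uniform indices in $\{1,\dots,M\}$ and a label in $\{\pm1\}$. An instance of density $\Delta$ has $\lceil\Delta M\rceil$ equations. Under the *null* law, the labels are independent fair signs. Under the *planted* law, a secret is drawn uniformly from $\{\pm1\}^M$. Each label is then the product of the indexed entries of the secret, flipped independently with probability $1/4$.

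An algorithm is a randomized Boolean circuit, and its cost is its size. The *advantage* of a test is the difference between its acceptance probabilities under the two laws.

**Hypothesis X.** *There is an integer $r\ge3$ such that, for every sufficiently large fixed $\Delta$, the largest advantage of a test of cost $\exp(\Delta^{-1/22}M)$ tends to zero as $M\to\infty$.*

The hypothesis is unproved. The known algorithmic trade-off has cost $\exp(\Delta^{-2/(r-2)}M)$, up to logarithmic factors in the exponent [20, 22]. Sum-of-squares lower bounds for the refutation problem match it [12]. Hypothesis X is weaker than optimality of this trade-off at $r=50$.

Since a circuit has finite output, we compare a sampler with the posterior after rounding all coordinates down to multiples of $2^{-n}$. Its *error* is the expected total variation distance between these laws.

**Theorem 3.** *Assume Hypothesis X. For every $\varepsilon\in(0,1)$ there are $k$ and $C$ such that, for all $\nu>0$ and $n\ge e^{C(1+\nu)}$, Example $k$ has the following properties.*

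*(a) The posterior mean satisfies $E|E(\theta|X,y)-\theta|^2\le\varepsilon N$.*

*(b) Every estimator $\hat\theta$ of cost at most $\exp(ne^{-C(1+\nu)})$ satisfies $E|\hat\theta-\theta|^2\ge(1-\varepsilon)N$.*

*(c) Every posterior sampler of at most that cost has error at least $1-\varepsilon$.*

Part (a) does not use the hypothesis. The prior mean has risk $N$, so (b) says that almost none of the information in the data can be extracted at this cost.

The nonzero prior mean in (3.2) can be removed if the sampler is required to be more accurate.

**Corollary 2.** *Assume Hypothesis X. There is a constant $C$ such that, for all $\nu>0$ and $n\ge e^{C(1+\nu)}$, some random design with $p\le2n$ has the following property. Under the prior $N_p(0,I)$, no sampler of cost $\exp(ne^{-C(1+\nu)})$ has error at most $n^{-3}$.*

## 5. Discussion

Geometric ergodicity does not distinguish the robit model from the probit model, but the cost of posterior computation does, even when the model is correct. Up to polynomial factors, the logarithm of the worst-case cost is linear in $n$ and decays exponentially in $\nu$. Under Hypothesis X, no other algorithm improves on this form of dependence.

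The results have several limits. The constant in the threshold $\nu\asymp\log n$ is not determined. The constants in the lower bounds are large, so these bounds do not predict failure at ordinary sample sizes. The hard examples have rare successes and one random effect per observation, and they do not use the prior $\Sigma_a=cX^TX$ of [21]. Theorem 1 covers that prior, but it concerns warm or sequential starts and data generated by the model.

It would be useful to know which designs remain tractable for fixed $\nu$, and whether a polynomial-time hardness assumption suffices for a superpolynomial version of Theorem 3.

## Appendix A: Two properties of the Student's $t$ link

Write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail. If $\lambda\sim\mathrm{Gamma}(\nu/2,\nu/2)$, then for $x\ge0$,

$$F(-x)=E\bar\Phi(x\sqrt\lambda)\le\tfrac12Ee^{-x^2\lambda/2}=\tfrac12(1+x^2/\nu)^{-\nu/2}.\tag{A.1}$$

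For $0<t\le1$ we have $F'(tx)\le t^{-\nu-1}F'(x)$. Integration gives

$$F(-tx)\le t^{-\nu}F(-x).\tag{A.2}$$

*Proof of Lemma 1.* Let $\mu(du)=F(\tau(u-a))\phi(u)\,du$. Then

$$H(v)=e^{-v^2/(2a^2)}\int e^{vu/a}\mu(du).\tag{A.3}$$

The ratio $\mu(u>a/2)/\mu(u\le a/2)$ is continuous in $\tau$. Its limit as $\tau\to0$ is less than $h$ when $A$ is large, and it tends to infinity as $\tau\to\infty$. Choose $\tau$ so that the ratio equals $h$, and set $\eta=\mu(u\le a/2)$.

We have $\bar\Phi(a)/2\le h\eta\le\bar\Phi(a/2)$, which gives the bounds on $\eta$ for large $A$. Integrating over $0\le u\le a/2$ gives $\eta\ge F(-\tau a)/3$. The bound on $\tau$ follows from $e^{-a^2}\le\eta\le F(-\tau a/2)$, (A.1) and $a^2\ge\nu$.

Let $U$ have law $\mu/((1+h)\eta)$, and put $V=U/a$. Then $P(V>1/2)=h/(1+h)$. By (A.2), for $0<t<1/2$,

$$P(t<V\le1-t)\le3t^{-\nu}e^{-t^2a^2/2}.$$

Because $a^2=A(1+\nu)$, this tends to zero as $A\to\infty$, uniformly in $\nu$. For all $t>0$ we also have

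$$P(V<-t)\le3e^{-t^2a^2/2},\qquad P(V>1+t)\le\frac{2\bar\Phi((1+t)a)}{\bar\Phi(a)}\le2e^{-ta^2}.$$

Thus $V$ converges to a Bernoulli variable with mean $h/(1+h)$, and its exponential moments converge too. By (A.3), $H(v)/\eta\to1+he^v$, uniformly in $\nu$ and on bounded sets of $v$.

It remains to control large $|v|$. For $v\le0$, we have $H(v)\le H(0)\le2\eta$. For $0\le v\le a^2/2$, the last tail bound gives $Ee^{vV}\le3e^v$, so $H(v)\le6\eta e^v$. For $v>a^2/2$, we have $H(v)\le1\le\eta e^{2v}$. The left side of (3.1) is therefore at most $8e^{2|v|}$. This proves (3.1) for $|v|\ge\log(8/\zeta)$, and uniform convergence proves it for the remaining $v$. □

**Lemma 2.** *There is a function $g:\mathbb R\to[0,\infty)$ such that, for all $u,u'$ and $t\in[0,1]$,*

$$F((1-t)u+tu')\ge e^{-g(u)-g(u')}F(u)^{1-t}F(u')^t,\tag{A.4}$$

$$F(u)e^{g(u)/2}\le F(u)+2^{-\nu/4}.\tag{A.5}$$

*Proof.* Put $\delta=F(-\sqrt\nu)$, so that $2\delta\le2^{-\nu/2}$ by (A.1). Let $G=(F-\delta)_+$. On $(-\sqrt\nu,\sqrt\nu)$, $G$ is the integral of a log-concave function and hence is log-concave. On $(0,\infty)$ it is concave. These intervals overlap, so $G$ is log-concave.

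Define $g=\log\min(F/G,1/F)$. By symmetry assume $u\le u'$, and put $w=(1-t)u+tu'$ and $Q=F(u)^{1-t}F(u')^t\le1$. Monotonicity gives $F(w)\ge F(u)Q$. Since $G/F$ is nondecreasing, log-concavity gives $F(w)\ge G(w)\ge\{G(u)/F(u)\}Q$. These two bounds prove (A.4).

Where $F\le2\delta$, we have $Fe^{g/2}\le\sqrt F\le\sqrt{2\delta}$. Where $F>2\delta$, we have $Fe^{g/2}\le F\sqrt{1+\delta/G}\le F+\delta$. This proves (A.5). □

## Appendix B: Proof of Theorem 1

We use two published results.

* *Displacement interpolation* [16]. Two compactly supported probability densities $\rho_0,\rho_1$ on $\mathbb R^p$ have a coupling $(U_0,U_1)$ such that each $U_t=(1-t)U_0+tU_1$ has a density $\rho_t$ with $\rho_t(U_t)\le\rho_0(U_0)^{1-t}\rho_1(U_1)^t$ almost surely.
* *The $s$-conductance bound* [15, Corollary 1.5]. Suppose $0<s<1/2$ and a lazy reversible kernel $P$ satisfies $\int_BP(\beta,B^c)\pi(d\beta)\ge\varphi\,\pi(B)$ whenever $s<\pi(B)\le1/2$. From an initial density at most $M$ with respect to $\pi$, its total variation distance from $\pi$ after $m$ steps is at most $M(s+e^{-m\varphi^2/2})$.

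In this appendix $|\beta|=(\beta^T\Sigma_a\beta)^{1/2}$ and $n_\nu=n2^{-\nu/4}$.

*Step 1: a set of high posterior probability.* Put $\mathcal E(\beta)=\sum_ig((2y_i-1)x_i^T\beta)$. For $L\ge1$, define

$$\mathcal G=\{\beta:\mathcal E(\beta)\le L,\ |\beta-\beta_a|^2\le2p+2L\}.$$

Given $\beta$, the responses are independent, so (A.5) gives $Ee^{\mathcal E(\beta)/2}\le e^{2n_\nu}$. Also $Ee^{|\beta-\beta_a|^2/4}=2^{p/2}$. By Markov's inequality,

$$E\pi(\mathcal G^c|y)=P(\beta\notin\mathcal G)\le2e^{2n_\nu-L/2}.\tag{B.1}$$

The diameter of $\mathcal G$ is at most $D=2\sqrt{2p+2L}$.

*Step 2: isoperimetry.* Let $B_1,B_2,B_3$ partition $\mathbb R^p$, with $B_1$ and $B_2$ at distance at least $d$. Put $w=\min_{j=1,2}\pi(B_j\cap\mathcal G)$. We claim that

$$\pi(B_3)\ge(d/D)e^{-2L}w.\tag{B.2}$$

Assume $w>0$, and interpolate between the normalized restrictions of $\pi$ to $B_1\cap\mathcal G$ and $B_2\cap\mathcal G$. By (A.4) and log-concavity of the prior,

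$$\rho_t(U_t)\le w^{-1}\pi(U_0|y)^{1-t}\pi(U_1|y)^t\le w^{-1}e^{2L}\pi(U_t|y).$$

Hence $P(U_t\in B_3)\le e^{2L}\pi(B_3)/w$. Each segment from $U_0$ to $U_1$ spends at least a fraction $d/D$ of its length in $B_3$. Integrating over $t$ proves (B.2).

*Step 3: nearby states have overlapping transitions.* Consider the conditional law of $(z_i,\lambda_i)$ as a family in $u=x_i^T\beta$. Its score is $\lambda_i(z_i-u)$ minus its mean. With $t=z_i-u$,

$$E(\lambda_i^2t^2\mid z_i)=\frac{(\nu+1)(\nu+3)t^2}{(\nu+t^2)^2}\le I_\nu.$$

Along the segment from $\beta$ to $\beta'$, the joint score therefore has variance at most $I_\nu\kappa|\beta-\beta'|^2$. The rest of either iteration depends only on $(z,\lambda)$. Integrating the expected absolute score gives

$$\|K(\beta,\cdot)-K(\beta',\cdot)\|_{\rm TV}\le\tfrac12\sqrt{I_\nu\kappa}\,|\beta-\beta'|.\tag{B.3}$$

*Step 4: conductance.* Put $s=4\pi(\mathcal G^c)$ and $d=(1+I_\nu\kappa)^{-1/2}$. For a set $B$ with $s<\pi(B)\le1/2$, let

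$$B_1=\{\beta\in B:K(\beta,B^c)<1/4\},\qquad B_2=\{\beta\notin B:K(\beta,B)<1/4\},$$

and let $B_3$ be the remainder. By (B.3), $B_1$ and $B_2$ are at distance at least $d$. Either $\pi(B_3)\ge\pi(B)/4$, or (B.2) applies with $w\ge\pi(B)/2$. In both cases, reversibility gives

$$\int_BK(\beta,B^c)\pi(d\beta)\ge\frac{\pi(B_3)}8\ge\frac{de^{-2L}}{32D}\pi(B).$$

So $P=(I+K)/2$ satisfies the conductance condition with $\varphi=de^{-2L}/(64D)$.

Let $0\le f\le1$ have mean $\bar f>0$. The spectrum of $K$ lies in $[0,1]$. Applying the conductance bound to the initial density $f/\bar f$, we obtain

$$\|K^mf-\bar f\|_2^2\le\|P^mf-\bar f\|_2^2\le\|P^mf-\bar f\|_1\le2s+2e^{-m\varphi^2/2}.$$

This is also true, trivially, if $s\ge1/2$. By (B.1),

$$E\alpha_m^2\le16e^{2n_\nu-L/2}+2e^{-m\varphi^2/2}.$$

Choose $e^{L/2}=32\varepsilon^{-2}e^{2n_\nu}$. The right side is at most $\varepsilon^2$ once $m\ge2\varphi^{-2}\log(4/\varepsilon^2)$. This threshold is at most a constant times $p(1+I_\nu\kappa)e^{5L}$, which proves (a).

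*Step 5: the sequential sampler.* Suppose that stage $i$ starts exactly from $\pi_{i-1}$, and let $K$ and $\alpha_m$ refer to that posterior. Put $q(\beta)=F((2y_i-1)x_i^T\beta)$ and $Z=E_{\pi_{i-1}}q$.

After $j$ rejections, the state has subprobability density $f_j$ with respect to $\pi_{i-1}$, where $f_0=1$ and $f_{j+1}=K^m((1-q)f_j)$. Since $0\le f_j\le1$, induction gives $\|f_j-(1-Z)^j\|_1\le j\alpha_m$.

The output density is at least $q\sum_{j<J}f_j$, while $\pi_i$ has density $q\sum_{j\ge0}(1-Z)^j$. The total variation error of the stage is thus at most $J^2\alpha_m+(1-Z)^J$.

Now $Z$ is the predictive probability of the observed $y_i$. Summing over its two possible values gives $E(1-Z)^J\le2\max_{0\le x\le1}x(1-x)^J\le1/J$. Markov kernels contract total variation, so the errors of the $n$ stages add. Part (a) now gives (b). □

## Appendix C: The posterior in Example $k$

From here on, $|\cdot|$ is the Euclidean norm. We first take $k$ large and then take $C$ large depending on $k$. The notation $o(1)$ refers to $C\to\infty$ with $k$ fixed, uniformly over $\nu>0$ and $n\ge e^{C(1+\nu)}$.

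Put $\Gamma=\eta^5N$. Since $e^{-A(1+\nu)}\le\eta\le e^{-k^2}$, for $C\ge14A$ we have

$$kN\le n\eta b\le2kN,\qquad N\ge n\eta^2,\qquad \Gamma\ge ne^{-C(1+\nu)/2}\ge\sqrt n.\tag{C.1}$$

Write $v=\omega^T\theta$, $\ell=\sum_j|\theta_{i_j}|$ and

$$D_\theta(\omega)=H(\omega^T\theta)/\eta-1.$$

An index is repeated in $\omega$ with probability at most $k^2/N$. Up to $o(1)$, exponential moments of $v$ and $\ell$ may therefore be computed as if the $\theta_{i_j}$ were independent. In particular, (3.1) gives

$$E(D_\theta-he^v)^4\le3\zeta^4e^{72k}\le h^8,\qquad ED_\theta^4\le9h^4e^{8k}\le b/k.\tag{C.2}$$

Below, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the law of $\omega$.

**Lemma 3.** *Fix $\varepsilon\in(0,1)$. For large $k$ and $C$, there is a set $\mathcal T\subset\mathbb R^N$ of prior probability at least $1-4e^{-\Gamma}$ such that, for $\theta,\theta'\in\mathcal T$,*

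$$b/2\le\|D_\theta\|^2\le2b,\qquad\text{and}\qquad\langle D_\theta,D_{\theta'}\rangle\le b/k^2\ \text{ if }\ |\theta-\theta'|^2\ge\varepsilon N.$$

*Proof.* Let $\bar\theta$ be $\theta$ with its coordinates clipped to $[-k,k]$. Put $\Psi(u)=N^{-1}\sum_j\cosh u_j$, so that $E_\omega e^{\omega^Tu}=\Psi(u)^k$. Define $\mathcal T$ by

$$\|D_\theta-he^{\omega^T\bar\theta}\|^2\le h^2,\qquad|\Psi(2\bar\theta)-e^2|\le k^{-2},\qquad|\theta-\bar\theta|\le\sqrt N/k.$$

By the Cauchy–Schwarz inequality,

$$E(e^v-e^{\omega^T\bar\theta})^2\le(ke^{-k^2/2}Ee^{4\ell})^{1/2},$$

which is small for large $k$. Together with (C.2), this shows that the first quantity defining $\mathcal T$ has mean at most $h^2/2$. Its integrand is at most $4\eta^{-2}$, so changing one coordinate of $\theta$ changes it by at most $4k/(\eta^2N)$. By McDiarmid's inequality, the first condition fails with probability at most $\exp\{-h^4\eta^4N/(32k^2)\}\le e^{-\Gamma}$.

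Hoeffding's inequality bounds the failure probability of the second condition by $2e^{-\Gamma}$. Gaussian concentration, applied to the 1-Lipschitz function $|\theta-\bar\theta|$, bounds that of the third by $e^{-\Gamma}$.

On $\mathcal T$ we have $\|he^{\omega^T\bar\theta}\|^2=b(1+O(1/k))$, which proves the norm bounds. For the inner product, use

$$\tfrac12(\cosh2x+\cosh2x')=\cosh(x+x')\cosh(x-x')\ge\cosh(x+x')+\tfrac12(x-x')^2.$$

If $|\theta-\theta'|^2\ge\varepsilon N$, then $|\bar\theta-\bar\theta'|^2\ge\varepsilon N/2$, so $\Psi(\bar\theta+\bar\theta')\le e^2-\varepsilon/5$. Hence

$$\langle D_\theta,D_{\theta'}\rangle\le h^2\{(e^2-\varepsilon/5)^k+4e^k+1\}\le b/k^2.\qquad\square$$

**Lemma 4.** *Fix $\varepsilon\in(0,1)$. Let $\theta$ be the true coefficient and $\theta'$ a posterior draw. For large $k$ and $C$,*

$$P(|\theta-\theta'|^2\ge\varepsilon N)\le\varepsilon,\qquad E|E(\theta|X,y)-\theta|^2\le4\sqrt\varepsilon\,N.$$

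*Proof.* We first bound the mutual information $\mathcal I$ between $\theta$ and the data. Let $\tilde\theta=\theta+N_N(0,k^{-2}I)$, with independent noise, and put $\tilde v=\omega^T\tilde\theta$. Revealing $\tilde\theta$ contributes information $(N/2)\log(1+k^2)$.

Given $\tilde\theta$, compare each response with a Bernoulli variable of mean $\eta\{1+\min(he^{\tilde v},1)\}$. Bounding relative entropy by chi-square divergence gives

$$\mathcal I\le\tfrac N2\log(1+k^2)+2n\eta\,E\{D_\theta-\min(he^{\tilde v},1)\}^2.$$

The last expectation is at most $3\{h^4+h^2E(e^v-e^{\tilde v})^2+h^4Ee^{4\tilde v}\}=O(b/k)$. By (C.1), $\mathcal I\le2N\log k$.

Next we use an information inequality of the kind developed in [23]. Let $L_\theta$ be the likelihood with $\xi$ integrated out. Let $d(\theta,\theta')$ be minus the logarithm of the Hellinger affinity for one observation $(\omega,y)$. The variational formula for relative entropy, applied to the posterior and the prior, gives

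$$E\Big\{nd(\theta,\theta')+\tfrac12\log\frac{L_{\theta'}}{L_\theta}\Big\}\le\mathcal I+E\log\int e^{nd(\theta,u)}\Big(\frac{L_u}{L_\theta}\Big)^{1/2}\phi_N(u;0,I)\,du.$$

The last term is at most zero by Jensen's inequality. The log likelihood ratio is integrable, and it has mean zero because $\theta$ and $\theta'$ are exchangeable given the data. Thus $nEd(\theta,\theta')\le2N\log k$.

We have $d(\theta,\theta')\ge(\eta/2)\|\sqrt{1+D_\theta}-\sqrt{1+D_{\theta'}}\|^2$. Also $|x-2(\sqrt{1+x}-1)|\le x^2$ for $x\ge-1$. With (C.1) and (C.2), these give

$$n\eta\,E\|D_\theta-D_{\theta'}\|^2\le24nEd(\theta,\theta')+6n\eta ED_\theta^4\le60N\log k.$$

By Lemma 3, $\|D_\theta-D_{\theta'}\|^2\ge b/2$ if both points are in $\mathcal T$ and $|\theta-\theta'|^2\ge\varepsilon N$. Both points have the prior as their marginal law, so

$$P(|\theta-\theta'|^2\ge\varepsilon N)\le120k^{-1}\log k+8e^{-\Gamma}\le\varepsilon.$$

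Finally, the risk of the posterior mean is $\frac12E|\theta-\theta'|^2$, and $E|\theta-\theta'|^4\le48N^2$. The Cauchy–Schwarz inequality gives the second claim. □

## Appendix D: Proof of Theorem 2

Apply Lemmas 3 and 4 with $\varepsilon=1/100$. Around the true $\theta$, define a ball and a shell:

$$\mathcal B=\{(\theta',\xi'):|\theta'-\theta|^2\le N/4\},\qquad\mathcal W=\{(\theta',\xi'):N/16\le|\theta'-\theta|^2\le N/4\}.$$

As observations are added, posterior mass moves into $\mathcal B$ although $\mathcal W$ always has very little mass. We show that this creates a bottleneck. Put $i_0=\lceil n/k^2\rceil$.

*Step 1: the mass of the shell.* Fix $i\le n$. Let $P_0$ make the first $i$ responses independent Bernoulli$(\eta)$ variables, independent of the design. Let $L_\theta$ be their likelihood ratio with respect to $P_0$, and let $Z$ be its prior mean. Then

$$E_0L_\theta L_{\theta'}=\Big(1+\frac\eta{1-\eta}\langle D_\theta,D_{\theta'}\rangle\Big)^i.\tag{D.1}$$

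The truth, a draw from $\pi_i$ and the data have joint density $L_\theta L_{\theta'}/Z$ with respect to two independent priors and $P_0$. Splitting at $Z=e^{-N/8}$ gives, for any set $\mathcal U$ of pairs,

$$P((\theta,\theta')\in\mathcal U)\le e^{-N/8}+e^{N/8}\iint_{\mathcal U}E_0L_\theta L_{\theta'}\,\pi_0(d\theta)\pi_0(d\theta').$$

For independent prior draws, $P(|\theta-\theta'|^2\le N/4)=P(\chi_N^2\le N/8)\le e^{-N/2}$. By Lemma 3 and (C.1), the quantity (D.1) is at most $e^{16N/k}$ on $\mathcal T^2$ if either $|\theta-\theta'|^2\ge N/16$ or $i=i_0$. Consequently,

$$E\pi_i(\mathcal W)\le10e^{-\Gamma}\quad(i\le n),\qquad E\pi_{i_0}(\mathcal B)\le10e^{-\Gamma}.\tag{D.2}$$

*Step 2: the length of a DA step.* For $i_0\le i\le n$, let $J_i$ be the probability that the stationary DA chain for $\pi_i$ moves $\theta$ by at least $\sqrt N/4$ in one iteration. We claim that

$$EJ_i\le2e^{-\Gamma}.\tag{D.3}$$

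After averaging over the data, the $\lambda_j$ are independent Gamma$(\nu/2,\nu/2)$ variables, independent of the design. Given $\lambda$,

$$a(z_j/\tau+a)=\omega_j^T\theta+N(0,s_j^2),\qquad s_j^2=a^2\{1+1/(\lambda_j\tau^2)\}.$$

Two consecutive states are conditionally independent draws given $(X,z,\lambda)$. The difference of their $\theta$ components therefore has conditional law $N_N(0,2V)$, where

$$V=\Big(I+\sum_{j\le i}s_j^{-2}\omega_j\omega_j^T\Big)^{-1}.$$

We have $3\eta\ge F(-\tau a)\ge\bar\Phi(1)P(\lambda_j\tau^2a^2<1)$. So, with probability $1-o(1)$, at least $i'=\lfloor i/4\rfloor$ indices satisfy $s_j^2\le2a^4$. Note that $i'\ge N/\eta$ by (C.1).

Since $E\omega\omega^T=(k/N)I$, averaging $(N/k)\omega_j\,a(z_j/\tau+a)$ over $i'$ such indices gives an unbiased estimator of $\theta$. Its risk is at most

$$N^2(k+2a^4)/i'\le N\eta(k+2a^4)\le N/1000.$$

The Bayes risk is no larger, and $\mathrm{tr}\,V\le N$ always. Hence $E\,\mathrm{tr}\,V\le N/500$.

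Replacing one pair $(\omega_j,\lambda_j)$ changes $\mathrm{tr}\,V$ by at most one, by the rank-one inverse formula. McDiarmid's inequality and $N/n\ge\eta^2$ give $P(\mathrm{tr}\,V>N/200)\le e^{-\Gamma}$. When $\mathrm{tr}\,V\le N/200$, Gaussian concentration and $V\preceq I$ bound the probability of a step of length at least $\sqrt N/4$ by $e^{-N/200}$. This proves (D.3).

*Step 3: locating the bottleneck.* Let $Z_i$ be the predictive probability of the observed $y_i$. Then $P(Z_i<1/(100n))\le1/(100n)$. By Lemma 4, (D.2), (D.3) and Markov's inequality, the following hold together with probability at least $1/2$:

* $\pi_{i_0}(\mathcal B)\le1/2<\pi_n(\mathcal B)$;
* $Z_i\ge1/(100n)$ for all $i$;
* $\pi_i(\mathcal W)+J_i\le e^{-\Gamma/2}$ for all $i_0\le i\le n$.

On this event, take the last $i$ with $\pi_i(\mathcal B)\le1/2$. Since $\pi_{i+1}(\mathcal B)\le\pi_i(\mathcal B)/Z_{i+1}$, we have $\pi_i(\mathcal B)\ge1/(200n)$.

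A step that leaves $\mathcal B$ either starts in $\mathcal W$ or has length at least $\sqrt N/4$. Its stationary probability is thus at most $e^{-\Gamma/2}$. Let $f$ be the indicator of $\mathcal B$, and let $m=\lfloor e^{\Gamma/4}\rfloor$. The coefficient $\alpha_m^{(i)}$ of the chain for $\pi_i$ satisfies

$$\alpha_m^{(i)}\ge E_{\pi_i}\big[f\,(K^mf-E_{\pi_i}f)\big]\ge\tfrac12\pi_i(\mathcal B)-me^{-\Gamma/2}\ge\frac1{800n}.$$

It follows that $\sum_{i\le n}E\alpha_m^{(i)}\ge1/(1600n)$. Some fixed $i$ and some fixed design therefore have $E\alpha_m^{(i)}\ge n^{-3}$. Zero rows affect neither the posterior nor the chain. Monotonicity in $m$ and (C.1) complete the proof. □

## Appendix E: Proofs of Theorem 3 and Corollary 2

Write $\theta_j=s_jt_j$, where $s_j=\pm1$ and $t_j=|\theta_j|$. Put $\rho=e^{-0.55k}$.

**Lemma 5.** *Assume Hypothesis X, and fix $\delta\in(0,1)$. For large $k$ and $C$, no algorithm of cost $e^{\rho N}$, given $(X,y,t)$ in Example $k$, outputs $\hat s\in\{\pm1\}^N$ with $P(\hat s^Ts\ge\delta N)\ge\delta$.*

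*Proof.* Suppose that such an algorithm exists. We use it to test $r$-XOR with $M=N+\lceil\rho N\rceil$ variables and density $\Delta=e^{11k}$. The first $N$ entries of the secret play the role of $s$, and we draw the half-normal vector $t$ ourselves. Computing with polynomially many binary digits changes none of the estimates below.

We expand the signal into parities, as is usual for planted constraint satisfaction problems [9]. The XOR instance will supply the long parities. The remainder carries so little information that repeated guessing can replace it.

*Step 1: the expansion.* For $S\subset\{1,\dots,k\}$, put

$$\chi_S=\prod_{j\in S}\sigma_js_{i_j},\qquad c_S=\prod_{j\in S}\sinh t_{i_j}\prod_{j\notin S}\cosh t_{i_j}.$$

Then $e^v=\sum_Sc_S\chi_S$ and $\sum_Sc_S=e^\ell$. Define

$$G=\sum_{|S|\ge r^2}c_S\chi_S,\qquad R=D_\theta-hG\,1\{\ell\le4k\}.$$

When $\ell\le4k$, (3.1) gives $|R|\le\zeta e^{12k}+he^{4k}\le1/4$.

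The $\chi_S$ are orthonormal as functions of $\sigma$, and $E\cosh^2\theta_1=(1+e^2)/2<4.2$. Hence $E(e^v-G)^2\le k^{r^2}4.2^k$. Also,

$$Ee^{2v}1\{\ell>4k\}\le e^{-4k}(e^{9/2}+e^{1/2})^k+o(1)\le2^k.$$

With (C.2), these give $ER^2\le5h^2k^{r^2}4.2^k$. Since $\log(4.2/e^2)<-0.56$, for large $k$ we obtain

$$3n\eta\,ER^2\le30k^{r^2+1}(4.2/e^2)^kN\le\delta\rho N/8.\tag{E.1}$$

*Step 2: a supply of parities.* Reserve half of the equations for a final test. Try every value of the last $M-N$ entries of the secret. In Steps 2–4 we analyse the correct value under the planted law.

An equation whose indices are all at most $N$ is an $r$-XOR equation in $s$. An equation in which only the last index exceeds $N$ yields an $(r-1)$-XOR equation in $s$. With probability $1-o(1)$, the unreserved half contains at least $\Delta\rho N/8\ge3kn\eta$ equations of each kind.

Every integer $u$ with $r^2\le u\le k$ is a sum of $m_u\le k$ terms equal to $r$ or $r-1$. By multiplying labels of unused equations, we can therefore obtain $u$ independent uniform indices and a label whose conditional mean is $2^{-m_u}$ times their parity.

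*Step 3: building the data.* Independently for each row $i$, declare the row *active* with probability $2\eta$. For an active row, choose $S$ uniformly among the subsets of $\{1,\dots,k\}$. If $|S|\ge r^2$, obtain $(i_j)_{j\in S}$ and a label $B$ from Step 2. Draw all other indices, and all signs, uniformly. Put

$$w_i=2^{k+m_{|S|}}hc_SB\prod_{j\in S}\sigma_j$$

when a label was obtained, and $w_i=0$ otherwise. The supply runs out with probability $o(1)$, so we may analyse the construction with an unlimited supply.

The indices and signs of each row are uniform, and they are independent of its activity and of $S$. Given them, $\theta$ and the event that the row is active, $w_i$ has mean $hG_i$. If $\ell_i\le4k$, then $|w_i|\le4^ke^{-2k}\le1/4$.

Define two sets of success probabilities:

$$(q_i,p_i)=\begin{cases}\big(\eta,\ H(v_i)\big),&\ell_i>4k,\\[2pt] \big(\tfrac{1+w_i}2,\ \tfrac{1+w_i+R_i}2\big),&\ell_i\le4k\text{ and row }i\text{ is active},\\[2pt](0,0),&\text{otherwise.}\end{cases}$$

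Let $\mathcal F$ denote everything generated so far, including the secret. Given $\mathcal F$, let $Q$ and $P$ be the laws of independent responses with probabilities $q_i$ and $p_i$, respectively.

We can sample from $Q$ without knowing $s$. Under $P$, the triple $(\theta,X,y)$ has exactly the law of Example $k$. Indeed, the rows are independent given $\theta$. When $\ell_i\le4k$, the success probability given $\theta$ and the row is

$$2\eta\,(1+hG_i+R_i)/2=H(v_i).$$

*Step 4: changing the measure.* Bounding each Bernoulli relative entropy by the chi-square divergence gives $E\,\mathrm{KL}(P\|Q)\le3n\eta ER^2$. The positive part of $\log(dP/dQ)$ has $P$-mean at most $\mathrm{KL}(P\|Q)+1$. By (E.1), the event $dP/dQ>e^{\rho N}$ thus has probability at most $\delta/4$ when the responses follow $P$.

With probability at least $3\delta/4$, therefore, the algorithm succeeds and $dP/dQ\le e^{\rho N}$. It follows that, with probability at least $\delta/2$ over $\mathcal F$, this event has conditional probability at least $\delta/4$. For such $\mathcal F$, the algorithm succeeds on responses drawn from $Q$ with probability at least $(\delta/4)e^{-\rho N}$.

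Keep $\mathcal F$ fixed, and run the algorithm on $\lceil e^{2\rho N}\rceil$ independent draws from $Q$. With probability at least $\delta/2-o(1)$, some output satisfies $\hat s^Ts\ge\delta N$.

*Step 5: the test.* With probability $1-o(1)$, at least $\Delta N/4$ reserved equations have all their indices at most $N$. For each candidate $\hat s$, average the product of the label and the corresponding parity of $\hat s$ over these equations. Accept if some average is at least $\delta^r/4$.

Under the planted law, the average for a successful candidate has mean $\frac12(\hat s^Ts/N)^r\ge\delta^r/2$. The reserved equations were not used to find this candidate, so it passes with probability $1-o(1)$. Under the null law, Hoeffding's inequality and a union bound show that the test accepts with probability at most

$$2^N\exp(-\Delta N\delta^{2r}/128)+o(1)=o(1).$$

The advantage is therefore at least $\delta/3$. The cost is at most

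$$2^{\lceil\rho N\rceil}\lceil e^{2\rho N}\rceil\big(e^{\rho N}+n^{O(1)}\big)\le e^{5\rho N}\le\exp(e^{-k/2}M)=\exp(\Delta^{-1/22}M).$$

Here $\Delta$ is fixed by $k$, and $M\to\infty$ as $C\to\infty$. This contradicts Hypothesis X. □

*Proof of Theorem 3.* Apply Lemma 4 with $\varepsilon^2/16$ in place of $\varepsilon$. This proves (a). We prove (b) and (c) for the larger cost $e^\Gamma$, noting that $\Gamma\le\rho N/2$.

Given an output $\hat\theta$, put $u=\sqrt N\hat\theta/|\hat\theta|$, choosing any vector of length $\sqrt N$ if $\hat\theta=0$. Then

$$|\hat\theta-\theta|^2\ge|\theta|^2-(u^T\theta)_+^2/N.\tag{E.2}$$

If (b) fails, then $E(u^T\theta)_+^2\ge\varepsilon N^2$. Since $E(u^T\theta)^4\le3N^4$, we get $P(u^T\theta\ge\sqrt{\varepsilon/2}\,N)\ge\varepsilon^2/12$.

If (c) fails, the output can be coupled to equal a rounded posterior draw with probability at least $\varepsilon$. Lemma 4, (E.2) and concentration of $|\theta|^2$ then give $P(u^T\theta\ge N/2)\ge\varepsilon/2$.

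In either case, $P(u^T\theta\ge\delta_1N)\ge\delta_1$ with $\delta_1=\varepsilon^2/12$. With probability $1-o(1)$ we have $\sum_jt_j^4\le8N$, and then Hölder's inequality gives $\sum_j|u_jt_j|^{4/3}\le2N$. Clip each $u_jt_j$ to $[-L,L]$, where $L=(4/\delta_1)^3$. This changes $u^T\theta=\sum_ju_jt_js_j$ by at most $2L^{-1/3}N=\delta_1N/2$.

Draw independent signs $\hat s_j$ whose means are the clipped values divided by $L$. Then $\hat s^Ts\ge\delta_1N/(4L)$ with probability at least $\delta_1-o(1)$. This contradicts Lemma 5 with $\delta=\delta_1/(4L)$. □

*Proof of Corollary 2.* Take $k$ from Theorem 3 with $\varepsilon=1/2$. Give $(\beta_0,\theta,\tilde\xi)$ the standard normal prior, and let

$$x_i^T\beta=\tau(\tilde\xi_i-a\beta_0+\omega_i^T\theta/a).$$

Let $W=\{1\le\beta_0<1+2^{-j}\}$, where $n^{-2}\le2^{-j}\le2n^{-2}$. Then $P(W)\ge n^{-2}/5$.

Conditionally on $W$, the law of $\xi=\tilde\xi-a\beta_0\mathbf 1$ is within $2an^{-3/2}=o(1)$ of $N_n(-a\mathbf1,I)$ in total variation. Hence the law of $(\theta,X,y)$ is within $o(1)$ of that in Example $k$, and so is the posterior of $\theta$, on average.

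Suppose that a sampler of the stated cost has error at most $n^{-3}$. Let $\epsilon(X,y)$ be its total variation error for given data, and put $Z=\pi(W|X,y)$. Conditioning on $W$ reweights the law of the data by $Z/P(W)$. Therefore

$$E(\epsilon/Z\mid W)\le5/n,\qquad P(Z<n^{-5/2}\mid W)\le5n^{-1/2}.$$

Run the sampler $n^3$ times and keep its first output in $W$. By the two bounds, this samples $\pi(\cdot|X,y,W)$ with error $o(1)$. It therefore samples the posterior of $\theta$ in Example $k$ with error $o(1)$, at cost at most $e^\Gamma$. The proof of Theorem 3(c), which uses only the $\theta$ component, rules this out. □
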